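\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{The cone of linear entropies for Boolean independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pan proved that the Boolean entropy $\int\log|x|\,d\mu$ is non-decreasing along the Boolean central limit theorem, and observed that other functionals $\int h\,d\mu$ share this property. We determine all of them, for $h$ continuous away from the origin. Monotonicity for all centered laws of finite variance holds exactly when $h(x)=\ell x+\psi(x^2)/x^2$ with $\psi'$ concave and $\psi(0+)\le0$, and we find the extreme rays of this cone. Its even members are exactly the even functions that satisfy the Shannon--Stam inequality for symmetric variables. As a consequence, the Boolean entropy power inequality for symmetric variables extends to the $L^p$ norm if and only if $|p|\le2$, and is reversed for all other real $p$. For centered variables without symmetry we find the sharp growth threshold: the function $-x^2\log|x|$ satisfies the Shannon--Stam inequality, and every non-quadratic continuous $h$ that satisfies it tends to $-\infty$ at least as fast, up to a constant factor.
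\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Background}
\noindent\textbf{Boolean convolution.}
For a probability measure $\mu$ on $\R$, put
\[
G_\mu(z)=\int\frac{d\mu(x)}{z-x},\qquad K_\mu(z)=z-\frac1{G_\mu(z)}.
\]
The sum of Boolean independent variables with laws $\mu$ and $\nu$ has the law $\mu\uplus\nu$ determined by $K_{\mu\uplus\nu}=K_\mu+K_\nu$. This operation, due to Speicher and Woroudi \cite{SW}, is defined and weakly continuous on all probability measures, and it adds means and variances. Our statements about sums of variables concern only their laws, so the variables may be unbounded.

Let $D_\lambda\mu$ be the image of $\mu$ under $x\mapsto\lambda x$, and let $\mathcal P_0^2$ be the set of centered laws with finite variance. For $t\ge1$, define $\mu_t$ by
\[
K_{\mu_t}(z)=\sqrt t\,K_\mu(\sqrt t\,z).
\]
Thus $\mu_n$ is the law of $(a_1+\cdots+a_n)/\sqrt n$ for Boolean independent $a_i$ with law $\mu$. If $\mu\in\mathcal P_0^2$ has variance one, the Boolean CLT says that $\mu_n$ tends to the Rademacher law $\mathrm b=\frac12\delta_{-1}+\frac12\delta_1$.

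\medskip
\noindent\textbf{Boolean entropy.}
Classical and free entropy increase along their central limit theorems \cite{ABBN,Shl}. Starting from large deviations for two random matrix models, Pan \cite{Pan1} proposed
\[
\Gamma(\mu)=\int\log|x|\,d\mu(x)
\]
as the Boolean entropy and proved that $\Gamma(\mu_n)$ is non-decreasing. Unlike its two predecessors, $\Gamma$ is linear in the law. It belongs to the family
\[
T_h(a)=T_h(\mu):=\int h\,d\mu,\qquad a\text{ of law }\mu.
\]
Pan also computed the derivative of $T_h(\mu_t)$ for regular $h$ and noted that $h(x)=\log|x+i\delta|$ is monotone as well \cite[Section 4]{Pan1}. So monotonicity does not single out $\Gamma$.

For bounded symmetric variables, C\'ebron and Pan \cite{CP} proved the Shannon--Stam and entropy power inequalities for $\Gamma$. They also showed that, for symmetric laws, the reciprocal of the non-microstates Fisher information $\int x^{-2}d\mu$ is additive. In the same bounded symmetric setting, Pan \cite{Pan2} obtained the leave-one-out entropy power inequality from a fractional Stam inequality. The latter paper also shows, without symmetry, that $\int(x^2+s)^{-1}d\mu_t$ is non-increasing in $t$ for each $s>0$.

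The purpose of this article is to find out how far these monotonicity and Shannon--Stam inequalities extend within the family $T_h$, and what survives when symmetry is removed.

\subsection{A cone of functions}
Write $\R^*=\R\setminus\{0\}$. If $\psi\in C^1(0,\infty)$ has a concave derivative, then $\psi'$ is bounded above on $(0,1]$, so $\psi(0+)$ exists in $(-\infty,+\infty]$.

\begin{definition}
The cone $\cE$ consists of the functions on $\R^*$ of the form
\[
h(x)=\ell x+\frac{\psi(x^2)}{x^2},
\]
where $\ell\in\R$, $\psi\in C^1(0,\infty)$, $\psi'$ is concave and $\psi(0+)\le0$.
\end{definition}

Examples are $\log|x|$, $-x^{-2}$, $-x^2\log|x|$ and all polynomials of degree at most two. The central examples are the bounded $C^1$ functions
\begin{equation}\label{eq:Hc}
H_c(x)=g_c(x^2),\qquad
g_c(u)=\begin{cases}u,&0\le u\le c,\\ 2c-c^2/u,&u>c,\end{cases}
\qquad c\ge0.
\end{equation}
For these, $\psi(u)=ug_c(u)$ is twice Huber's loss \cite{Hub}. Note that $g_{\lambda c}(\lambda u)=\lambda g_c(u)$. We also use the non-positive versions
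\[
\widetilde H_c(x)=H_c(x)-2c\quad(0<c\le1),\qquad \widetilde H_c(x)=H_c(x)-x^2\quad(c>1).
\]

\subsection{Main results}
Our first theorem describes all monotone linear functionals. If $\mu$ is finitely supported in $\R^*$, then so is $\mu_n$ (see Section 2.1), so condition (a) below does not involve $h(0)$.

\begin{theorem}\label{thm:clt}
For a continuous function $h:\R^*\to\R$, the following are equivalent.
\begin{enumerate}[leftmargin=20pt,label=(\alph*)]
\item The sequence $T_h(\mu_n)$ is non-decreasing for every centered law $\mu$ carried by at most four points of $\R^*$.
\item $h\in\cE$.
\item There are a polynomial $Q$ of degree at most two, a number $\kappa\ge0$ and a positive Radon measure $m$ on $(0,\infty)$ with $\int_{(0,1]}c^2\,dm(c)<\infty$ such that
\begin{equation}\label{eq:rep}
h(x)=Q(x)-\frac{\kappa}{x^2}+\int\widetilde H_c(x)\,dm(c).
\end{equation}
\end{enumerate}
In this case $(Q,\kappa,m)$ is unique, the limit $h(0)\in[-\infty,\infty)$ exists, and $t\mapsto T_h(\mu_t)\in[-\infty,\infty)$ is non-decreasing on $[1,\infty)$ for every $\mu\in\mathcal P_0^2$.
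\end{theorem}

Hence, modulo quadratic polynomials, the extreme rays are spanned by the functions $H_c$, $c>0$, and by $-x^{-2}$. The Boolean entropy is the mixture with $\kappa=0$ and $dm=dc/(4c^2)$. No monotone functional has a stronger singularity at the origin than $\int x^{-2}d\mu$.

We turn to summands with different laws. The \emph{Shannon--Stam inequality} for $h$ and a Boolean independent pair $a_1,a_2$ is
\begin{equation}\label{eq:SS}
T_h\bigl(\sqrt\lambda\,a_1+\sqrt{1-\lambda}\,a_2\bigr)\ge\lambda T_h(a_1)+(1-\lambda)T_h(a_2),\qquad0<\lambda<1.
\end{equation}
A \emph{fractional partition} of $[N]=\{1,\ldots,N\}$ is a collection of nonempty sets $S\subset[N]$ with weights $\beta_S>0$ such that $\sum_{S\ni i}\beta_S=1$ for each $i$. We write $a_S=\sum_{i\in S}a_i$. For symmetric variables, every member of $\cE$ satisfies subset-sum inequalities of the type found in \cite{ABBN,MB} for classical entropy.

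\begin{theorem}\label{thm:sym}
Let $h\in\cE$, and let $a_1,\ldots,a_N$ be Boolean independent, with symmetric laws of finite variance. For every fractional partition $(\beta_S)$ and all $\lambda_S>0$ with $\sum_S\beta_S\lambda_S=1$,
\begin{equation}\label{eq:frac}
T_h(a_{[N]})\ge\sum_S\beta_S\lambda_S\,T_h\bigl(a_S/\sqrt{\lambda_S}\bigr).
\end{equation}
In particular, \eqref{eq:SS} holds for such variables. Conversely, if an even continuous function $h:\R^*\to\R$ satisfies \eqref{eq:SS} for all symmetric laws finitely supported in $\R^*$, then $h\in\cE$.
\end{theorem}

For $a$ of law $\mu$ and real $p\ne0$, let $\|a\|_p=\|\mu\|_p=(\int|x|^pd\mu)^{1/p}\in[0,\infty]$, and let $\|a\|_0=\|\mu\|_0=e^{\Gamma(\mu)}$. The monotonicity of $\Gamma$ and the entropy power inequality are the case $p=0$ of the next statement.

\begin{corollary}\label{cor:Lp}
Let $p\in\R$.
\begin{enumerate}[leftmargin=20pt,label=(\alph*)]
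\item For $\mu\in\mathcal P_0^2$, the sequence $\|\mu_n\|_p$ is non-decreasing if $-2\le p\le2$ and non-increasing if $p\ge2$. If $p<-2$, each of the two monotonicity properties fails for some finitely supported $\mu\in\mathcal P_0^2$.
\item For symmetric $a_i$ and weights $\beta_S$ as in Theorem \ref{thm:sym},
\begin{equation}\label{eq:Lp}
\|a_{[N]}\|_p^2\ge\sum_S\beta_S\|a_S\|_p^2\qquad\text{if }|p|\le2.
\end{equation}
The reverse inequality holds if $|p|\ge2$, and for each $|p|>2$ it is strict for some variables.
\end{enumerate}
\end{corollary}

Equality holds in (b) for dilated Rademacher variables, so the constants are optimal.

Symmetry cannot be dropped from Theorem \ref{thm:sym}: a sum of two centered two-point variables can have an atom at zero, and then $\Gamma=-\infty$. Our last result gives a functional that needs no symmetry, and shows that its growth is the smallest possible. For $a$ of law $\mu$ with finite second moment $v$, put
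\[
\Ent(a^2)=\int x^2\log x^2\,d\mu(x)-v\log v\in[0,\infty].
\]

\begin{theorem}\label{thm:nonsym}
The following statements hold.
\begin{enumerate}[leftmargin=20pt,label=(\alph*)]
\item If $a_1,a_2$ are Boolean independent with laws in $\mathcal P_0^2$, then
\begin{equation}\label{eq:Ent}
\Ent\bigl((a_1+a_2)^2\bigr)\le\Ent(a_1^2)+\Ent(a_2^2).
\end{equation}
Consequently $h(x)=-x^2\log|x|$ satisfies \eqref{eq:SS} for all such pairs.
\item Let $h:\R\to[-\infty,\infty)$ be continuous and finite on $\R^*$. Suppose that $h$ satisfies \eqref{eq:SS} for all centered finitely supported laws. Then either $h$ is a polynomial of degree at most two, or there is $\delta>0$ such that
\[
h(x)\le-\delta x^2\log|x|\qquad\text{for all large }|x|.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Some cases are within reach of known tools. If $h(x)=g(x^2)$ with $g$ operator concave, monotonicity follows by superposition from the resolvent inequality of \cite{Pan2} recalled above, and \eqref{eq:frac} follows from operator concavity and \eqref{eq:squares} below. This covers $\Gamma$ and the exponents $-2\le p\le4$. Such functions are real analytic on $\R^*$, whereas the extreme functions $H_c$ are not $C^2$ and need different arguments.

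Stochastic orders generated by higher-order convexity are classical \cite{DLS}, and have recently been studied for free convolution, see \cite{Soo} and its references. Finally, Theorem \ref{thm:nonsym} identifies the critical growth, but we do not classify all $h$ that satisfy \eqref{eq:SS} without symmetry.
\end{remark}

\noindent\textbf{Organization of the paper.}
Section 2 contains the proof of Theorem \ref{thm:clt}. Section 3 treats symmetric variables: Theorem \ref{thm:sym} is proved in Section 3.1 and Corollary \ref{cor:Lp} in Section 3.2. Theorem \ref{thm:nonsym} is proved in Section 4.

\section{Monotonicity along the Boolean CLT}
\subsection{Matrix models and test laws}
We write $f[x,y]$, $f[x,y,z]$, and so on, for divided differences. The law of a real symmetric matrix $X$ is its spectral measure at a fixed unit vector $\xi$. In the decomposition $\R\xi\oplus\xi^\perp$, the Schur complement formula shows that the law $\mu$ of
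\begin{equation}\label{eq:schur}
X=\begin{pmatrix}x_0&\omega^*\\ \omega&Y\end{pmatrix}
\qquad\text{satisfies}\qquad
K_\mu(z)=x_0+\langle\omega,(z-Y)^{-1}\omega\rangle.
\end{equation}
Every finitely supported $\mu$ arises in this way, with $X$ the multiplication by $x$ on $L^2(\mu)$ and $\xi=1$. Put $J=\xi\xi^*-\frac12 I$. By \eqref{eq:schur}, $\mu_t$ is the law of
\begin{equation}\label{eq:Xt}
X_t=t^{J/2}Xt^{J/2}=\begin{pmatrix}\sqrt t\,x_0&\omega^*\\ \omega&Y/\sqrt t\end{pmatrix}.
\end{equation}
If $\mu(\{0\})=0$, then $X$ and $X_t$ are invertible, so $\mu_t(\{0\})=0$.

Let $\widehat\mu$ be the image of $\mu$ under $x\mapsto x^2$. If $\mu$ is symmetric, then $G_\mu(z)=zG_{\widehat\mu}(z^2)$, hence $zK_\mu(z)=K_{\widehat\mu}(z^2)$. This gives the well-known relations for symmetric laws (see e.g.\ \cite{CP})
\begin{equation}\label{eq:squares}
\widehat{\mu\uplus\nu}=\widehat\mu\uplus\widehat\nu,\qquad K_{\widehat{\mu_n}}(z)=K_{\widehat\mu}(nz).
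\end{equation}

\medskip
\noindent\textbf{Two-point laws.}
For $v>0$ and $\varepsilon\in\R$, let $\mathrm b_{v,\varepsilon}$ be the law with $K(z)=v/(z-\varepsilon)$. Its atoms and their weights are
\begin{equation}\label{eq:two}
\frac\varepsilon2\pm\sqrt{v+\varepsilon^2/4},\qquad\frac12\mp\frac{\varepsilon}{4\sqrt{v+\varepsilon^2/4}}.
\end{equation}
These are all the centered two-point laws of variance $v$, and $(\mathrm b_{v,\varepsilon})_n=\mathrm b_{v,\varepsilon/\sqrt n}$.

\medskip
\noindent\textbf{Four-point laws.}
For $v,y>0$ and $0<\varepsilon^2<vy$, let $\mathrm q_{v,y,\varepsilon}$ be the symmetric law whose image under $x\mapsto x^2$ is the law of $\left(\begin{smallmatrix}v&\varepsilon\\ \varepsilon&y\end{smallmatrix}\right)$. By \eqref{eq:schur} and \eqref{eq:squares},
\begin{equation}\label{eq:fourflow}
(\mathrm q_{v,y,\varepsilon})_n=\mathrm q_{v,y/n,\varepsilon/\sqrt n}.
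\end{equation}
The eigenvalues $0<u_-<u_+$ of this matrix satisfy $(v-u_-)(v-u_+)=-\varepsilon^2$, and its law has mean $v$. So the integral of a function $g$ against that law is the value at $v$ of the affine interpolant of $g$ at $u_\pm$. For smooth $g$ on $(0,\infty)$ we obtain, as $\varepsilon\to0$,
\begin{equation}\label{eq:four}
\int g(x^2)\,d\mathrm q_{v,y,\varepsilon}(x)=g(v)+\varepsilon^2g[v,u_-,u_+]=g(v)+\varepsilon^2g[v,v,y]+o(\varepsilon^2).
\end{equation}

\subsection{Proving Theorem \ref{thm:clt}}
We begin with the extreme functions.

\begin{proposition}\label{prop:H}
For every probability measure $\mu$ on $\R$ and every $c>0$, the function $t\mapsto T_{H_c}(\mu_t)$ is non-decreasing.
\end{proposition}

\begin{proof}
The map $\mu\mapsto\mu_t$ commutes with dilations and is weakly continuous, and $H_c$ is bounded and continuous. We may therefore take $c=1$ and $\mu$ finitely supported. Write $H=H_1$.

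By \eqref{eq:Xt}, $t\,\partial_tX_t=\frac12(JX_t+X_tJ)$. In an orthonormal eigenbasis of $X_t$, with eigenvalues $x_i$, this matrix has entries $\frac12(x_i+x_j)(\xi_i\xi_j-\frac12\delta_{ij})$. The Daleckii--Krein formula \cite[Theorem V.3.3]{Bha} says that the derivative of the $C^1$ function $H$ at $X_t$ acts as entrywise multiplication by $H[x_i,x_j]$. Hence
\[
t\frac{d}{dt}T_H(\mu_t)=\iint k(x,y)\,d\mu_t(x)d\mu_t(y),\qquad
k(x,y)=\frac{x+y}2H[x,y]-\frac{xH'(x)+yH'(y)}4.
\]
This is Pan's derivative formula \cite[Section 4]{Pan1} in symmetrized form.

Let $\phi(x)=x$ for $|x|\le1$ and $\phi(x)=1/x$ for $|x|>1$, so that $xH'(x)=2\phi(x)^2$. If $x$ and $y$ are both inside or both outside $[-1,1]$, then $(x+y)H[x,y]=(\phi(x)+\phi(y))^2$, and so $k(x,y)=\phi(x)\phi(y)$. If $|x|\le1<|y|$ and $w=1/y$, then
\[
k(x,y)=\frac{(1+xw)(2-x^2-w^2)}{2(1-xw)}-\frac{x^2+w^2}2
=xw+\frac{(1-x^2)(1-w^2)}{1-xw}\ge\phi(x)\phi(y).
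\]
Therefore $t\frac d{dt}T_H(\mu_t)\ge\left(\int\phi\,d\mu_t\right)^2\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Steps 1 and 2 give the representation and the sufficiency. Steps 3--5 prove that (a) implies (b).

\medskip
\noindent\textbf{Step 1: Equivalence of (b) and (c).}
We have $x^2\widetilde H_c(x)=\psi_c(x^2)$, where
\[
\psi_c(u)=(c-u)_+^2-c^2\quad(c\le1),\qquad\psi_c(u)=-(u-c)_+^2\quad(c>1).
\]
In both cases $\psi_c(0)=0$, $\psi_c'\le0$ and $\psi_c'''=-2\delta_c$.

Let $h\in\cE$. Put $\kappa=-\psi(0+)\in[0,\infty)$ and $m=-\frac12\psi'''$, which is a positive Radon measure on $(0,\infty)$. For $u$ in a compact subset of $(0,\infty)$, the function $c\mapsto\psi_c'(u)$ is supported in a fixed compact set. Comparing second derivatives, we find constants $q_0,q_2$ with
\[
\psi'(u)=q_0+2q_2u+\int\psi_c'(u)\,dm(c).
\]
Integration over $(0,u)$ and Tonelli's theorem give
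\[
\psi(u)=-\kappa+q_0u+q_2u^2+\int\psi_c(u)\,dm(c).
\]
This is \eqref{eq:rep}, and its value at $u=1$ shows that $\int_{(0,1]}c^2dm<\infty$. Conversely, under the assumptions of (c), the last formula defines a $C^1$ function with $\psi'''=-2m$, and $\psi(0+)=-\kappa$ by dominated convergence. This proves (b) and the uniqueness.

\medskip
\noindent\textbf{Step 2: Sufficiency.}
Let $h$ be given by \eqref{eq:rep}. By monotone convergence, the limit $h(0)$ exists and \eqref{eq:rep} holds at $x=0$, where $\kappa/0$ means $\infty$ if $\kappa>0$ and $0$ otherwise. Since $h\le Q$, the functional $T_h$ is well defined on $\mathcal P_0^2$. We claim that, for $\nu,\nu'\in\mathcal P_0^2$ with the same variance,
\begin{equation}\label{eq:transfer}
T_{H_c}(\nu)\le T_{H_c}(\nu')\ \text{ for all }c>0\quad\Longrightarrow\quad T_h(\nu)\le T_h(\nu').
\end{equation}
Indeed, quadratic polynomials have the same integral under both laws, so the inequality holds for each $\widetilde H_c$. It holds for $\int\widetilde H_c\,dm(c)$ by Tonelli's theorem. It holds for $-x^{-2}$ because $(2c-H_c(x))/c^2$ is non-negative and increases to $x^{-2}$ as $c\downarrow0$.

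Proposition \ref{prop:H} and \eqref{eq:transfer} give the last assertion of the theorem, and in particular (a).

\medskip
\noindent\textbf{Step 3: The odd part.}
Assume (a). Letting $n\to\infty$ for the two-point laws, we get
\begin{equation}\label{eq:max}
T_h(\mathrm b_{v,\varepsilon})\le T_h(\mathrm b_{v,0}),\qquad v>0,\ \varepsilon\in\R.
\end{equation}
We shall use the following smoothing. For a smooth probability density $\chi$ with compact support in $(0,\infty)$, the function $h_\chi(x)=\int h(\lambda x)\chi(\lambda)\,d\lambda$ is smooth on $\R^*$. It inherits each of the properties (a) and \eqref{eq:max} from $h$, since these are invariant under dilations. Moreover $h_\chi\to h$ locally uniformly as the support of $\chi$ shrinks to $1$.

Let $h_o$ be the odd part of $h$. If $h$ is smooth, the left side of \eqref{eq:max} has zero derivative at $\varepsilon=0$. By \eqref{eq:two}, this says that $h_o'(x)=h_o(x)/x$ at $x=\sqrt v$. Hence $h_o$ is linear. By smoothing, \eqref{eq:max} implies the same conclusion for every continuous $h$. From now on we write
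\[
h(x)=\ell x+g(x^2),\qquad\psi(u)=ug(u).
\]

\medskip
\noindent\textbf{Step 4: Concavity of $\psi'$.}
Suppose first that $h$ is smooth. By (a), \eqref{eq:fourflow} and \eqref{eq:four}, the sequence $n^{-1}g[v,v,y/n]$ is non-decreasing for all $v,y>0$. The Leibniz rule for divided differences reads
\begin{equation}\label{eq:leib}
\psi[v,v,y]=y\,g[v,v,y]+g'(v).
\end{equation}
Thus $\psi[v,v,y/n]\le\psi[v,v,y/(n+1)]$. The choice $y=nv$ gives
\[
\psi\Bigl[v,v,v,\frac{nv}{n+1}\Bigr]\le0,
\]
and $n\to\infty$ yields $\psi'''(v)\le0$. For continuous $h$, smoothing gives $\psi'''\le0$ in the sense of distributions. This means that $\psi\in C^1(0,\infty)$ and $\psi'$ is concave.

\medskip
\noindent\textbf{Step 5: The condition at the origin.}
The law $(\delta_u+u\delta_{-1})/(1+u)$ is centered with variance $u$. So \eqref{eq:max} gives $g(u^2)+ug(1)\le(1+u)g(u)$, that is,
\[
\psi(u^2)\le u(1+u)\psi(u)-u^3g(1).
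\]
If $\psi(0+)\in(0,+\infty]$, it follows that $0<\psi(u^2)\le\frac12\psi(u)$ for all small $u$. Then $\psi(u^{2^k})\to0$ as $k\to\infty$, a contradiction. Hence $\psi(0+)\le0$ and $h\in\cE$.
\end{proof}

\section{Sums of symmetric variables}
\subsection{Proving Theorem \ref{thm:sym}}
Again the main point is an inequality for the extreme functions.

\begin{proposition}\label{prop:frac}
Let $a_1,\ldots,a_N$ be Boolean independent with symmetric laws, and let $(\beta_S)$ be a fractional partition. If $c_S\ge0$ and $c=\sum_S\beta_Sc_S$, then
\[
T_{H_c}(a_{[N]})\ge\sum_S\beta_S\,T_{H_{c_S}}(a_S).
\]
\end{proposition}

\begin{proof}
Let $\nu_i$ be the law of $a_i^2$. By \eqref{eq:squares}, $a_S^2$ has the law $\nu_S=\biguplus_{i\in S}\nu_i$. By weak continuity we may assume that each $\nu_i$ is finitely supported in $(0,\infty)$.

Write the real space $L^2(\nu_i)$ as $\R\xi\oplus\mathcal H_i^\circ$, where $\xi$ is the constant function $1$. Identifying the vectors $\xi$, put
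\[
\mathcal H_S=\R\xi\oplus\bigoplus_{i\in S}\mathcal H_i^\circ.
\]
Let $A_i$ act on $\mathcal H_{[N]}$ as multiplication by the variable on $\mathcal H_{\{i\}}$, and as zero on the orthogonal complement. The matrix $A_S=\sum_{i\in S}A_i$ is positive definite on $\mathcal H_S$, and its law is $\nu_S$ by \eqref{eq:schur}. In particular $\nu_S(\{0\})=0$. With $A=A_{[N]}$, we have $A=\sum_S\beta_SA_S$.

For $u>0$ and $c\ge0$,
\begin{equation}\label{eq:var}
g_c(u)=\min_{r\le1}\bigl\{ur^2+2c(1-r)\bigr\},
\end{equation}
and the minimum is attained at $r_c(u)=\min(1,c/u)$. Set $\eta=r_c(A)\xi$. Then
\begin{equation}\label{eq:split}
\int g_c\,d\nu_{[N]}=\langle\eta,A\eta\rangle+2c\bigl(1-\langle\xi,\eta\rangle\bigr)
=\sum_S\beta_S\Bigl[\langle\eta,A_S\eta\rangle+2c_S\bigl(1-\langle\xi,\eta\rangle\bigr)\Bigr].
\end{equation}
Fix $S$. For an atom $y$ of $\nu_S$, let $E_y$ be the corresponding spectral projection of $A_S$, and put
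\[
w_y=\|E_y\xi\|^2=\nu_S(\{y\}),\qquad \varrho_y=\langle E_y\xi,\eta\rangle/w_y.
\]
The key fact is that the constraint in \eqref{eq:var} survives the passage from the spectral decomposition of $A$ to that of $A_S$. We prove it below.

\begin{lemma}\label{lem:pos}
For every atom $y$ of $\nu_S$, we have $\varrho_y\le1$.
\end{lemma}

Now $\langle\xi,\eta\rangle=\sum_yw_y\varrho_y$, and the Cauchy--Schwarz inequality gives
\[
\langle\eta,A_S\eta\rangle\ge\sum_yy\|E_y\eta\|^2\ge\sum_yw_y\,y\varrho_y^2.
\]
So the bracket in \eqref{eq:split} is at least $\sum_yw_y\bigl(y\varrho_y^2+2c_S(1-\varrho_y)\bigr)$. By Lemma \ref{lem:pos} and \eqref{eq:var}, this is at least $\int g_{c_S}\,d\nu_S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pos}]
If $S=[N]$, then $\varrho_y=r_c(y)\le1$. Otherwise let $B=A_{S^c}$, and write $G$, $G_S$ and $K_B$ for $G_{\nu_{[N]}}$, $G_{\nu_S}$ and $K_{\nu_{S^c}}$. The vector $E_y\xi$ lies in $\mathcal H_S$, and $B$ vanishes on $\mathcal H_S\ominus\R\xi$. Hence $BE_y\xi=w_yB\xi$. The resolvent identity for $A=A_S+B$ then gives
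\[
\langle E_y\xi,(z-A)^{-1}\xi\rangle=\frac{w_y}{z-y}\Bigl(1+\langle\xi,B(z-A)^{-1}\xi\rangle\Bigr).
\]
Summing over $y$ shows that the factor in parentheses equals $G/G_S=1+K_BG$.

Write the restriction of $B$ to $\mathcal H_{S^c}$ in the block form \eqref{eq:schur}. It is positive definite, so $Y>0$ and $x_0>\langle\omega,Y^{-1}\omega\rangle$. Therefore
\[
K_B(z)=\bigl(x_0-\langle\omega,Y^{-1}\omega\rangle\bigr)+z\langle\omega,Y^{-1}(z-Y)^{-1}\omega\rangle=z\int\frac{d\sigma(t)}{z-t}
\]
for a finitely supported positive measure $\sigma$ on $[0,\infty)$. We have shown that
\[
\langle E_y\xi,(z-A)^{-1}\xi\rangle=w_y\left(\frac1{z-y}+\iint\frac{z\,d\sigma(t)\,d\nu_{[N]}(x)}{(z-x)(z-t)(z-y)}\right).
\]
Let $f$ be a polynomial and $F(z)=zf(z)$. Multiplying by $f(z)$ and integrating over a large circle, we get
\begin{equation}\label{eq:transform}
\langle E_y\xi,f(A)\xi\rangle=w_y\left(f(y)+\iint F[x,t,y]\,d\sigma(t)\,d\nu_{[N]}(x)\right).
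\end{equation}
Choose $M$ such that $[0,M]$ contains $y$, the support of $\sigma$ and the spectrum of $A$. If $F$ is convex on $[0,M]$, the double integral is non-negative.

Take for $F$ the Bernstein polynomials of $(u-c)_+$ on $[0,M]$. They are convex there, vanish at $0$ and converge uniformly. The corresponding $f$ converge on $(0,M]$ to $(u-c)_+/u=1-r_c(u)$. As $A>0$ and $y>0$, we may pass to the limit and obtain $w_y(1-\varrho_y)\ge w_y(1-r_c(y))\ge0$.
\end{proof}

\begin{remark}
When $B$ is a multiple of $\xi\xi^*$, the measure $\sigma$ is concentrated at $0$, and \eqref{eq:transform} reduces to the representation formula of Liaw and Treil \cite{LT} for rank one perturbations.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
Let $\nu'$ be the law of $a_{[N]}$, and let $\nu$ be the mixture of the laws of $a_S/\sqrt{\lambda_S}$ with weights $\beta_S\lambda_S$. Both are centered, with the same variance. Since $\lambda_SH_c(x/\sqrt{\lambda_S})=H_{\lambda_Sc}(x)$, Proposition \ref{prop:frac} with $c_S=\lambda_Sc$ gives $T_{H_c}(\nu)\le T_{H_c}(\nu')$. Now \eqref{eq:frac} follows from \eqref{eq:transfer}.

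For the converse, write $h(x)=g(x^2)$ and $\psi(u)=ug(u)$. The hypothesis makes sense because the sums involved have no atom at zero, as seen in the proof of Proposition \ref{prop:frac}. It is preserved by the smoothing of Section 2.2, so suppose first that $h$ is smooth. Let $a_1$ and $a_2$ have the laws $\mathrm q_{v,v,\varepsilon}$ and $\mathrm b_{v,0}$. By \eqref{eq:squares}, the sum in \eqref{eq:SS} has the law $\mathrm q_{v,\lambda v,\lambda\varepsilon}$. Thus \eqref{eq:four} gives
\[
\lambda^2g[v,v,\lambda v]\ge\lambda g[v,v,v].
\]
By \eqref{eq:leib}, this means that $\psi[v,v,v,\lambda v]\le0$. Letting $\lambda\uparrow1$ yields $\psi'''(v)\le0$. Removing the smoothing, we find that $\psi\in C^1(0,\infty)$ and $\psi'$ is concave.

Finally, \eqref{eq:SS} for the laws $\mathrm b_{u,0}$ and $\mathrm b_{v,0}$ says that $g$ is concave. So $g$ is bounded above near $0$, and $\psi(0+)\le0$.
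\end{proof}

\subsection{Link with \texorpdfstring{$L^p$}{Lp} norms}
We now prove Corollary \ref{cor:Lp}. Put $\alpha=p/2$.

\begin{proof}[Proof of part (a)]
The third derivative of $u^{\alpha+1}$ is $(\alpha+1)\alpha(\alpha-1)u^{\alpha-2}$. Hence $\cE$ contains $|x|^p$ for $0<p\le2$, and $-|x|^p$ for $p\ge2$ and for $-2\le p<0$. It also contains $\log|x|$. Theorem \ref{thm:clt} gives the monotonicity for $p\ge-2$.

Let $p<-2$. If $\varepsilon=2\sinh r>0$, then \eqref{eq:two} gives
\[
\int|x|^p\,d\mathrm b_{1,\varepsilon}=\frac{\cosh((p-1)r)}{\cosh r},
\]
which is strictly increasing in $r$. So $\|\mu_n\|_p$ is strictly increasing for $\mu=\mathrm b_{1,\varepsilon}$. Next take $\mu=\mathrm q_{v,y,\varepsilon}$. By \eqref{eq:fourflow}, the smaller atom of $\widehat{\mu_n}$ is asymptotic to $(vy-\varepsilon^2)/(vn)$, and its weight is asymptotic to $\varepsilon^2/(v^2n)$. Thus $\int|x|^pd\mu_n$ grows like $n^{-\alpha-1}$, and $\|\mu_n\|_p\to0<\|\mu\|_p$.
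\end{proof}

\begin{proof}[Proof of part (b)]
For $p=\pm2$ there is equality, since both the variance and $\|\mu\|_{-2}^2=K_{\widehat\mu}(0-)$ are additive. For the other exponents we use the identities
\begin{equation}\label{eq:mellin}
k_\alpha u^\alpha=\int_0^\infty\Delta_c(u)\,c^{\alpha-2}dc,\qquad
\Delta_c(u)=\begin{cases}
u-g_c(u)=(u-c)_+^2/u,&\alpha>1,\\
g_c(u),&0<\alpha<1,\\
2c-g_c(u),&-1<\alpha<0,\\
g_c(u)-2c+c^2/u=(c-u)_+^2/u,&\alpha<-1,
\end{cases}
\end{equation}
with $0<k_\alpha<\infty$. In each case the integrand is non-negative and integrable for $u>0$, so the identity follows from homogeneity. Differentiation in $u$ also gives
\begin{equation}\label{eq:log}
2\log u=\int_0^\infty\bigl(g_c(u)-g_c(1)\bigr)c^{-2}dc,
\end{equation}
where the integrand has the sign of $u-1$. These formulas extend to $u=0$, with infinite values allowed.

Let $\lambda_S\ge0$ and suppose that $\lambda=\sum_S\beta_S\lambda_S\in(0,\infty)$. Let $U$ be a classical random variable with the law of $a_{[N]}^2/\lambda$. Let $V$ have the mixture of the laws of $a_S^2/\lambda_S$ with weights $\beta_S\lambda_S/\lambda$, omitting the sets with $\lambda_S=0$. Proposition \ref{prop:frac} gives
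\begin{equation}\label{eq:UV}
\E g_c(U)\ge\E g_c(V),\qquad c>0.
\end{equation}

For $p>-2$, choose $\lambda_S=\|a_S\|_p^2$. The cases $\lambda\in\{0,\infty\}$ are trivial. We have $\E V^\alpha=1$ if $p\ne0$, and $\E\log V=0$ if $p=0$. If $p>2$, then also $\E U=\E V$, because the omitted variables are zero. Integrating \eqref{eq:UV} by means of \eqref{eq:mellin} and \eqref{eq:log}, we get
\[
\E U^\alpha\le1\quad(\alpha>1\text{ or }-1<\alpha<0),\qquad
\E U^\alpha\ge1\quad(0<\alpha<1),\qquad
\E\log U\ge0\quad(\alpha=0).
\]
These are the required inequalities.

For $p<-2$, choose $\lambda_S=\|a_S\|_{-2}^2$, so that $\lambda=\|a_{[N]}\|_{-2}^2$. If $\lambda=0$, then $\|a_{[N]}\|_p=0$ and we are done. Otherwise $\E U^{-1}=\E V^{-1}=1$. Hence \eqref{eq:UV}, \eqref{eq:mellin} and the convexity of $u^\alpha$ give
\[
\E U^\alpha\ge\E V^\alpha=\sum_{S:\lambda_S>0}\frac{\beta_S\lambda_S}\lambda\left(\frac{\|a_S\|_p^2}{\lambda_S}\right)^\alpha\ge\Bigl(\frac1\lambda\sum_S\beta_S\|a_S\|_p^2\Bigr)^\alpha.
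\]
As $\alpha<0$, this is the reverse of \eqref{eq:Lp}.

For strictness, take identically distributed variables of law $\mu=\mathrm q_{v,y,\varepsilon}$ and the partition into singletons. Equality would mean $\|\mu_N\|_p=\|\mu\|_p$. This fails for large $N$, since $\|\mu_N\|_p$ tends to $0$ if $p<-2$, and to $\|\mu\|_2<\|\mu\|_p$ if $p>2$.
\end{proof}

\section{A proof of Theorem \ref{thm:nonsym}}
For $\mu\in\mathcal P_0^2$ of variance one and $s>0$, define
\[
e_\mu(s)=\frac1{1+s}-\int\frac{x^2}{x^2+s}\,d\mu(x)=\int x^2\left(\frac1{1+s}-\frac1{x^2+s}\right)d\mu(x).
\]
The last integrand is non-negative for $|x|\ge1$ and non-positive for $|x|\le1$. Its integral in $s$ is $x^2\log x^2$, which is bounded below. Hence
\begin{equation}\label{eq:eint}
\int_0^\infty e_\mu(s)\,ds=\int x^2\log x^2\,d\mu(x).
\end{equation}
We shall compare these integrands after a separate change of variable for each summand.

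Fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2=1$. For $s>0$ and $i=1,2$, put
\[
\theta=\frac s{1+s},\qquad
\theta_i=\sqrt{\theta^2+2(1-\lambda_i)\theta(1-\theta)},\qquad
\pi_i=\lambda_i\theta+(1-\lambda_i)(1-\theta).
\]
Since $d\theta_i/d\theta=\pi_i/\theta_i>0$, the map $\theta\mapsto\theta_i$ is an increasing diffeomorphism of $(0,1)$. So $s\mapsto s_i:=\theta_i/(1-\theta_i)$ is an increasing diffeomorphism of $(0,\infty)$, with
\begin{equation}\label{eq:jac}
\frac{ds_i}{ds}=\frac{\pi_i(1+s_i)^2}{\theta_i(1+s)^2}.
\end{equation}

\begin{proposition}\label{prop:e}
Let $\nu_1,\nu_2\in\mathcal P_0^2$ have variance one, and let $\nu=D_{\sqrt{\lambda_1}}\nu_1\uplus D_{\sqrt{\lambda_2}}\nu_2$. Then, for every $s>0$,
\[
e_\nu(s)\le\lambda_1e_{\nu_1}(s_1)\frac{ds_1}{ds}+\lambda_2e_{\nu_2}(s_2)\frac{ds_2}{ds}.
\]
\end{proposition}

\begin{proof}
By \cite[Proposition 3.2]{SW}, a law $\mu$ is centered with variance one if and only if $K_\mu=G_\rho$ for a probability measure $\rho$. Write $K_{\nu_i}=G_{\rho_i}$. The quantity $e_\mu(s)$ is a continuous function of the value of $G_\mu$ at one point of the imaginary axis. By weak approximation, we may therefore assume that $\rho_1$ and $\rho_2$ are finitely supported.

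\medskip
\noindent\textbf{Step 1: A variational formula.}
Let $K_\mu=G_\rho$ with $\rho$ finitely supported. By \eqref{eq:schur}, $\mu$ is the law of the matrix $X$ on $\R\oplus L^2(\rho)$ with $x_0=0$, $\omega=1$ and $Y$ the multiplication by the variable $t$. The spectral theorem gives
\[
s\int\frac{x^2}{x^2+s}\,d\mu(x)=\min_\eta\bigl\{\|X\eta\|^2+s\|\eta-\xi\|^2\bigr\}.
\]
For $\eta=(r,-f)$, the expression in braces is
\[
(\E_\rho f)^2+\Var_\rho(tf)+\bigl(r-\E_\rho[tf]\bigr)^2+s(1-r)^2+s\,\E_\rho f^2.
\]
The minimum over $r$ of the two terms containing $r$ is $\theta(1-\E_\rho[tf])^2$. It follows that
\begin{equation}\label{eq:evar}
s\,e_\mu(s)=\max_f\bigl\{2\theta\,\E_\rho[tf]-\mathcal Q_{\rho,s}(f)\bigr\},
\end{equation}
where $f$ ranges over real functions and
\[
\mathcal Q_{\rho,s}(f)=(1+s)(\E_\rho f)^2+s\Var_\rho(f)+\Var_\rho(tf)+\frac s{1+s}\bigl(\E_\rho[tf]\bigr)^2.
\]

\medskip
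\noindent\textbf{Step 2: Separating the summands.}
The law $\nu$ corresponds to $\rho=\sum_i\lambda_iD_{\sqrt{\lambda_i}}\rho_i$. Given $f$, put $f_i(t)=\sqrt{\lambda_i}\,f(\sqrt{\lambda_i}\,t)$ and $m_i=\E_{\rho_i}f_i$. Then
\[
\E_\rho f=\sum_i\sqrt{\lambda_i}\,m_i,\qquad\E_\rho f^2=\sum_i\E_{\rho_i}f_i^2.
\]
Moreover, the law of $tf$ under $\rho$ is the mixture, with weights $\lambda_i$, of the laws of $tf_i$ under $\rho_i$. So $\E_\rho[tf]=\sum_i\lambda_i\E_{\rho_i}[tf_i]$ and, by Jensen's inequality,
\begin{align*}
\Var_\rho(tf)+\theta\bigl(\E_\rho[tf]\bigr)^2&=\E_\rho[(tf)^2]-(1-\theta)\bigl(\E_\rho[tf]\bigr)^2\\
&\ge\sum_i\lambda_i\Bigl(\Var_{\rho_i}(tf_i)+\theta\bigl(\E_{\rho_i}[tf_i]\bigr)^2\Bigr).
\end{align*}
Since $\pi_1=(\lambda_1s+\lambda_2)/(1+s)$, we have $\lambda_1+s-\lambda_1s/\pi_1=\lambda_2\pi_2/\pi_1$, and likewise with the indices exchanged. Hence
\[
\Bigl(\sum_i\sqrt{\lambda_i}\,m_i\Bigr)^2+s\sum_im_i^2-\sum_i\frac{\lambda_is}{\pi_i}m_i^2
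=\frac{\bigl(\sqrt{\lambda_2}\,\pi_2m_1+\sqrt{\lambda_1}\,\pi_1m_2\bigr)^2}{\pi_1\pi_2}\ge0.
\]
The first two terms of $\mathcal Q_{\rho,s}(f)$ add up to $(\E_\rho f)^2+s\,\E_\rho f^2$. Combining these facts,
\begin{equation}\label{eq:decouple}
\mathcal Q_{\rho,s}(f)\ge\sum_i\lambda_i\left[\frac s{\pi_i}m_i^2+\frac s{\lambda_i}\Var_{\rho_i}(f_i)+\Var_{\rho_i}(tf_i)+\theta\bigl(\E_{\rho_i}[tf_i]\bigr)^2\right].
\end{equation}

\medskip
\noindent\textbf{Step 3: Comparing the quadratic forms.}
Put $\gamma_i=s/(\pi_i(1+s_i))$. We claim that the $i$-th bracket in \eqref{eq:decouple} is at least $\gamma_i\mathcal Q_{\rho_i,s_i}(f_i)$. The coefficients of $m_i^2$ agree, so it suffices to show that
\begin{equation}\label{eq:three}
\gamma_is_i\le s/\lambda_i,\qquad\gamma_i\theta_i\le\theta,\qquad\gamma_i\le1.
\end{equation}
From the definition, $\theta\le\theta_i\le\theta+(1-\lambda_i)(1-\theta)$. Therefore
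\[
\lambda_i\theta_i\le\pi_i.
\]
This is the first inequality in \eqref{eq:three}, because $\gamma_is_i=s\theta_i/\pi_i$. Next, $1-\theta_i^2=(1-\theta)(\pi_i+\lambda_i)$, so
\[
\frac{\gamma_i\theta_i}\theta=\frac{\theta_i(1-\theta_i)}{(1-\theta)\pi_i}=\frac{\pi_i\theta_i+\lambda_i\theta_i}{\pi_i\theta_i+\pi_i}\le1.
\]
This is the second inequality. The third follows from it and from $\theta\le\theta_i$.

\medskip
\noindent\textbf{Step 4: Conclusion.}
By Steps 1--3,
\[
s\,e_\nu(s)\le\sum_i\lambda_i\max_{f_i}\bigl\{2\theta\,\E_{\rho_i}[tf_i]-\gamma_i\mathcal Q_{\rho_i,s_i}(f_i)\bigr\}
=\sum_i\lambda_i\frac{\theta^2}{\gamma_i\theta_i^2}\,s_i\,e_{\nu_i}(s_i).
\]
For the equality, rescale $f_i$ by the factor $\theta/(\gamma_i\theta_i)$ and apply \eqref{eq:evar} at $s_i$. Finally, $\theta^2s_i/(s\gamma_i\theta_i^2)$ equals the right side of \eqref{eq:jac}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonsym}]
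\textbf{The inequality.}
Let $v_i$ be the variance of $a_i$. We may assume $v_1,v_2>0$. Since $\Ent((ra)^2)=r^2\Ent(a^2)$, we may also assume $v_1+v_2=1$. Apply Proposition \ref{prop:e} with $\lambda_i=v_i$ and with $\nu_i$ the law of $a_i/\sqrt{v_i}$. Integrating in $s$ and using \eqref{eq:eint}, we obtain
\[
\Ent\bigl((a_1+a_2)^2\bigr)\le\sum_iv_i\Ent(a_i^2/v_i)=\sum_i\Ent(a_i^2).
\]
This is \eqref{eq:Ent}. For $h(x)=-x^2\log|x|$ and a centered variable $a$ of variance $v$, we have $-2T_h(a)=\Ent(a^2)+v\log v$. So \eqref{eq:SS} follows from \eqref{eq:Ent}, applied to $\sqrt\lambda\,a_1$ and $\sqrt{1-\lambda}\,a_2$, and from the convexity of $v\log v$.

\medskip
\noindent\textbf{The growth bound.}
Let $h$ be as in (b). Two copies of $\mathrm b_{v,\varepsilon}$ and $\lambda=\frac12$ give $T_h(\mathrm b_{v,\varepsilon})\le T_h(\mathrm b_{v,\varepsilon/\sqrt2})$. Iterating, we get \eqref{eq:max}. By Step 3 of the proof of Theorem \ref{thm:clt}, $h(x)=\ell x+g(x^2)$. The pairs $\mathrm b_{u,0},\mathrm b_{v,0}$ show that $g$ is concave.

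Now let $r>0$ and $\varepsilon=2\sqrt v\sinh r$, and let $a_1$, $a_2$ have the laws $\mathrm b_{v,\varepsilon}$, $\mathrm b_{v,-\varepsilon}$. Each $a_i^2$ takes the values $ve^{\pm2r}$ with weights $e^{\mp r}/(2\cosh r)$. The law of $(a_1+a_2)/\sqrt2$ has
\[
K(z)=\frac{vz}{z^2-\varepsilon^2/2}.
\]
So its square equals $v\cosh2r$ with weight $1/\cosh2r$, and equals $0$ otherwise. In particular \eqref{eq:SS} forces $g(0)>-\infty$. Subtracting a constant, we may assume $g(0)=0$.

Put $L(y)=e^{-y}g(e^y)$ and $v=e^y$. For the above pair and $\lambda=\frac12$, inequality \eqref{eq:SS} reads
\[
L(y+\log\cosh2r)\ge\frac{e^rL(y+2r)+e^{-r}L(y-2r)}{2\cosh r},\qquad y\in\R,\ r>0.
\]
This is preserved by mollification in $y$. For smooth $L$, as $r\to0$, the left side is $L+2r^2L'+o(r^2)$ and the right side is $L+2r^2(L'+L'')+o(r^2)$. Hence $L$ is concave. It is also non-increasing, because $g$ is concave and $g(0)=0$.

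If $L$ is constant, then $h$ is a polynomial of degree at most two. Otherwise there is $\delta>0$ with $L(y)\le-\delta y$ for all large $y$. Then $g(x^2)\le-2\delta x^2\log|x|$ for large $|x|$, and absorbing the affine terms completes the proof.
\end{proof}

\end{document}
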